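# Optimal Variance Reduction with Machine Learning of Limited Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest asymptotic variance with which a treatment effect can be estimated when the machine learning tools are known only through their root mean squared errors. The result covers smooth conditional models with any number of nuisance functions, each learned at its own rate or not learned consistently. Outside finitely many critical hyperplanes of rates, the efficiency bound is the least variance of an estimating function whose bias is controlled by negligible products of learning errors. The familiar sufficient condition of debiased machine learning is therefore also necessary. As the learners slow down, the bound rises in steps from the classical semiparametric bound to an averaged Barankin bound. For learners that converge at the given rates, a cross-fitted procedure attains it for count and ratio metrics, under a boundedness condition that is automatic in randomized experiments. For experiments described by a causal diagram, with all learners slower than $n^{-1/4}$, the only useful information in the diagram is which variables the treatment leaves unchanged. We also characterize the finite-sample minimax risk up to a constant, and show that debiasing with the efficient influence function can have a suboptimal rate.

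## 1 Introduction

Effects measured in online experiments are usually small relative to the noise, so platforms use covariates to reduce variance (Deng et al., 2013). Jin and Ba (2021) showed that cross-fitted machine learning attains the semiparametric bound for count and ratio metrics whenever the learners are consistent. They also showed how to exploit one piece of structural knowledge, the *stable denominator assumption* (SDA) that treatment does not change the denominator of a ratio. They left open what is optimal when the capacity of the learners is limited.

Experimenters often know more than the SDA. A treatment may act only through a surrogate, or through the successive stages of a funnel. Classical theory says that such knowledge lowers the efficiency bound. The estimators that reach the lower bound, however, need certain products of learning errors to be $o(n^{-1/2})$. The same requirement appears when the variable of interest was not randomized. When it fails, classical theory does not say what can be achieved. We therefore ask:

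> *Given a model and learners of given accuracies, what is the smallest attainable variance, and which estimator attains it?*

The answer has a simple form. Call an estimating function *robust* if its bias is bounded by those products of two learning errors that are $o(n^{-1/2})$. The average of a robust function is asymptotically normal, by the standard argument for debiased machine learning. Our main theorem is the converse, with the exact constant. No estimator of any form has smaller worst-case asymptotic risk than the best robust average. If no robust function exists, root-$n$ estimation is impossible.

The best robust function is in general not the efficient influence function. In a three-stage funnel, for example, the optimal variance is $3/8$, $4/8$, $5/8$, $6/8$ or $7/8$, depending on which stages are hard to learn. Classical theory gives only the first value.

Section 2 describes the setting and earlier work. Section 3 gives the procedure, its inference and the efficiency bound for count metrics, and Section 4 treats ratio metrics. Section 5 covers finite samples and slower rates. Section 6 works out three examples and Section 7 concludes. Proofs are in the appendices.

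## 2 Problem setting and related work

### 2.1 Metrics and learners

We observe i.i.d. units $(X_i,O_i)$, $i=1,\dots,n$, with values in standard Borel spaces. Here $X$ contains the covariates, and $O$ contains the treatment and everything measured during the experiment. Given $X=x$, the variable $O$ has density $p_{\eta(x)}$ with respect to a probability measure $\nu$. The nuisance $\eta(\cdot)=(\eta_1(\cdot),\dots,\eta_m(\cdot))$ is an unknown measurable function with values in $H=H_1\times\dots\times H_m$. A law is written $Q=(Q_X,\eta(\cdot))$.

**Count and ratio metrics.** For a count metric the estimand is
$$
\theta(Q)=\mathbb E_Q\big[\vartheta(\eta(X))\big],
$$
where $\vartheta$ is a known function, such as the conditional treatment effect. The estimand of a ratio metric is a smooth function of several such averages.

**Assumption 1 (Model).** Each $H_j$ is a closed, bounded, convex subset of a separable Banach space. For some $c>0$ we have $c\le p_\eta\le 1/c$ for all $\eta\in H$. The map $\eta\mapsto(p_\eta,\vartheta(\eta))\in L^2(\nu)\times\mathbb R$ has a Lipschitz derivative on $H$.

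Structural knowledge is encoded in the family $\{p_\eta\}$. The assumption covers smooth positive models for a finite-valued $O$, including causal diagrams with or without hidden variables. It also allows continuous outcomes, with bounded conditional densities as components of $\eta$.

**Learners.** Let $d_j(\eta,\eta')=\|\eta_j-\eta_j'\|$. Fix a law $P=(P_X,\eta^0)$ with $P_X$ nonatomic, as holds when at least one covariate is continuous. Define
$$
\mathcal N(\epsilon,\gamma)=\Big\{Q:\ \Big|\frac{dQ_X}{dP_X}-1\Big|\le\gamma,\quad \mathbb E_Q\, d_j\big(\eta(X),\eta^0(X)\big)^2\le\epsilon_j^2\ \text{ for } j=1,\dots,m\Big\}.
$$
A learner that returns $\eta^0$ has root mean squared errors at most $\epsilon_j$ under every law in this class. A procedure justified only by these error bounds must therefore work on the whole class.

We write $\mathcal N_n$ for the class with $\gamma=1/\log n$ and $\epsilon_j=\bar\epsilon_j n^{-a_j}$, where $\bar\epsilon_j>0$ and $a_j\ge0$. The minimax risk is
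$$
R_n=\inf_{\hat\theta}\ \sup_{Q\in\mathcal N_n}\mathbb E_Q\big(\hat\theta-\theta(Q)\big)^2 .
$$
The case $a_j=0$ describes an inconsistent learner. A known propensity score can be entered as a component with $a_j>1/2$. It is convenient to add a dummy index, with $a_0=0$ and $d_0\equiv1$.

**Assumption 2 (Noncritical rates).** No sum $a_j+a_k$ with $0\le j,k\le m$ equals $1/2$.

### 2.2 Related work

The classical bound for average treatment effects is due to Hahn (1998). Gains from structural assumptions are studied by Athey et al. (2019) for surrogates and by Rotnitzky and Smucler (2020) for causal diagrams. Estimators realizing such gains are analyzed under product-rate conditions in the manner of Chernozhukov et al. (2018); Liu, Levis, Yang and Han (2026) is a recent example.

The class $\mathcal N_n$ follows the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). That paper and Jin and Syrgkanis (2025) are the closest to ours. They prove that first-order debiasing has the optimal *rate* for quadratic functionals and for linear functionals of generalized regressions. We obtain the optimal *constant*, with any number of nuisances and with restrictions on the model. Under such restrictions the usual debiased estimator can lose its optimality.

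Liu, Mukherjee and Robins (2026) study inadmissibility in this framework. Gu et al. (2026) and Hu and Simchi-Levi (2026) obtain rates for the partially linear model when approximation and stochastic errors are given separately. Mou, Wainwright and Bartlett (2022) bound the cost of learning, up to constants, when the propensity is known.

Several of our tools have earlier sources.

- The prior that randomizes the nuisance over small covariate cells is the device of Robins and Ritov (1997).
- The duality behind Theorem 4 is that of Donoho (1994), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019).
- Estimating functions with extra orthogonality are constructed by Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024).
- Multiply robust functions in factorized models are studied by Molina et al. (2017).

Our contribution is to identify exactly which orthogonality conditions a given set of rates forces on every estimator, and what they cost in variance.

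## 3 Variance reduction for count metrics

### 3.1 Estimation procedure

Consider first a single covariate value. The bias of $\phi\in L^2(\nu)$ at $\eta$ is
$$
b_\phi(\eta)=\mathbb E_\eta[\phi(O)]-\vartheta(\eta).
$$
Fix $\kappa\in[0,1/2]$. Call a pair $(j,k)$ with $0\le j,k\le m$ *fast* if $a_j+a_k>\kappa$; the case $j=k$ is allowed. Unless stated otherwise, $\kappa=1/2$.

**Definition 1.** A function $\phi\in L^2(\nu)$ is *robust* (or *$\kappa$-robust*) at $\eta$ if, for some $C<\infty$,
$$
|b_\phi(\eta')|\le C\sum_{(j,k)\ \mathrm{fast}}d_j(\eta',\eta)\,d_k(\eta',\eta)\qquad\text{for all }\eta'\in H. \tag{1}
$$

Robustness is a system of linear equations. Among the indices $1,\dots,m$, let
$$
L=\{j:2a_j\le\kappa\},\qquad J=\{k\notin L:a_k\le\kappa\},\qquad L_k=\{j:a_j+a_k\le\kappa\}.
$$
Note that $L_k\subseteq L$ for $k\in J$. Write $\eta^{A\leftarrow\zeta}$ for $\eta$ with its components in $A$ replaced by those of $\zeta$, and $D_k$ for the derivative in component $k$.

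**Lemma 1.** *Under Assumption 1, $\phi$ is robust at $\eta$ if and only if, for all $\zeta\in H$ and $k\in J$,*
$$
b_\phi(\eta^{L\leftarrow\zeta})=0,\qquad D_kb_\phi(\eta^{L_k\leftarrow\zeta})[\zeta_k-\eta_k]=0. \tag{2}
$$
*In that case (1) holds with $C=C_0(1+\|\phi\|_{L^2(\nu)})$, where $C_0$ depends only on the model.*

Define
$$
v(\eta)=\min\{\operatorname{Var}_\eta\phi(O):\ \phi\text{ robust at }\eta\},
$$
with $v(\eta)=\infty$ if there is no robust function. The constraints (2) define a closed affine set and fix the mean of $\phi$. The minimizer $\phi_\eta$ therefore exists and is unique when $v(\eta)<\infty$. For finite-valued $O$, computing it is a finite-dimensional least squares problem.

**Algorithm 1 (Robust debiased variance reduction).**

1. Input: the data, a fixed number of folds $K\ge2$, and exponents $a_1,\dots,a_m>0$.
2. Split the data at random into $K$ folds of nearly equal size.
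3. For each fold, fit $\hat\eta(\cdot)$ on the other folds.
4. For each unit $i$ in the fold, choose $\tilde\eta(X_i)$ in $\{\eta:v(\eta)<\log n\}$ to minimize, within $1/n$,
$$
v(\eta)+\frac1{\log n}\sum_{j=1}^m n^{2a_j}d_j\big(\eta,\hat\eta(X_i)\big)^2 .
$$
5. Output the sample mean $\hat\theta$ and sample variance $\hat\sigma^2$ of $\phi_{\tilde\eta(X_i)}(O_i)$, $i=1,\dots,n$.

Step 4 guards against discontinuities of $v$. If $v$ is bounded and continuous on $H$, one can take $\tilde\eta=\hat\eta$. The procedure then needs to know only which pairs are fast.

### 3.2 Asymptotic inference

**Assumption 3 (Boundedness).** $\sup_x v(\eta^0(x))<\infty$.

For the effect of a randomized treatment on a bounded outcome this holds automatically. The Horvitz–Thompson function has zero bias at every $\eta$, so it is robust.

Let $\phi^*(x,o)=\phi_{\eta^0(x)}(o)$. Its variance under $P$ is
$$
V=\operatorname{Var}_P\big[\vartheta(\eta^0(X))\big]+\mathbb E_P\big[v(\eta^0(X))\big]. \tag{3}
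$$

**Theorem 1 (Asymptotic confidence intervals).** *Suppose Assumptions 1–3 hold and all $a_j>0$ for $j\ge1$. Let the data follow any sequence $Q_n=(Q_{n,X},\eta_n)\in\mathcal N_n$, for instance $Q_n=P$. Suppose that in each fold $\int d_j(\hat\eta,\eta_n)^2\,dQ_{n,X}=O_P(n^{-2a_j})$ for every $j$. Then*
$$
\sqrt n\big(\hat\theta-\theta(Q_n)\big)\xrightarrow{d}N(0,V),\qquad \hat\sigma^2\xrightarrow{P}V .
$$
*If $V>0$, the coverage of $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ tends to $1-\alpha$.*

### 3.3 Optimality: the efficiency bound

The lower bound rests on the fact that an unstructured learning error can imitate a hidden variable.

A *mixed law* $\Gamma$ is a joint distribution of $(X,\eta)$, in which $\eta$ need not be a function of $X$. Each unit draws its own unobserved $\eta$ and then $O\sim p_\eta$. The estimand is $\theta(\Gamma)=\mathbb E_\Gamma\vartheta(\eta)$. We write $p_\Gamma$ for the density of $(X,O)$ with respect to $\lambda=P_X\otimes\nu$.

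Let $\mathcal K(\epsilon,\gamma)$ be the set of mixed laws that satisfy the inequalities defining $\mathcal N(\epsilon,\gamma)$, and define $\mathcal K_n$ accordingly. These sets are convex.

**Lemma 2.** *Let all $\epsilon_j>0$. For every $n$, the minimax mean squared errors over $\mathcal N(\epsilon,\gamma)$ and $\mathcal K(\epsilon,\gamma)$ are equal. Moreover, for every estimator and all $r'>r$,*
$$
\inf_{\mathcal K(\epsilon,\gamma)}\Pr(|\hat\theta-\theta|\le r')\ \ge\ \inf_{\mathcal N(\epsilon,\gamma)}\Pr(|\hat\theta-\theta|\le r).
$$

We now state the bound in a form that also allows inconsistent learners. Let $\Phi$ be the set of $\phi\in L^2(\lambda)$ such that $\phi(x,\cdot)$ is robust at $\eta^0(x)$ for almost every $x$. Let $\mathcal K_\infty=\mathcal K(\epsilon^\infty,0)$, where $\epsilon_j^\infty=\bar\epsilon_j\mathbf 1\{a_j=0\}$. Define
$$
V=\inf_{\phi\in\Phi}\ \sup_{\Gamma\in\mathcal K_\infty}\operatorname{Var}_\Gamma\phi(X,O), \tag{4}
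$$
with $V=\infty$ if $\Phi$ is empty. When all learners have positive exponents, $\mathcal K_\infty=\{P\}$ and (4) reduces to (3).

**Theorem 2 (Efficiency bound).** *Suppose Assumptions 1 and 2 hold.*

*(i) We have $\liminf_n nR_n\ge V$. If an interval $\hat\theta_n\pm\chi/\sqrt n$ has asymptotic coverage at least $1-\alpha$ uniformly over $\mathcal N_n$, then $\chi\ge z_{1-\alpha/2}\sqrt V$.*

*(ii) If Assumption 3 also holds, then*
$$
\lim_{n\to\infty} nR_n=V .
$$
*For every $\chi>z_{1-\alpha/2}\sqrt V$, there is a uniformly valid interval of half-length $\chi/\sqrt n$ centered at the sample mean of some $\phi\in\Phi$.*

Part (i) imposes no unbiasedness, linearity or regularity on the estimator. For positive exponents, Theorem 1 shows that Algorithm 1 reaches the variance $V$ and the optimal length without knowing $P$.

Two extreme cases help to read the bound.

- If all exponents lie in $(1/4,1/2)$, then (2) requires only local unbiasedness. So $v$ is the Cramér–Rao bound, and $V$ is the classical semiparametric bound.
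- If all exponents lie in $(0,1/4)$, then (2) requires unbiasedness on all of $H$. So $v$ is the bound of Barankin (1949) for a single observation.

For general positive exponents, $V$ depends on the rates only through the list of fast pairs. It is thus a step function of the rates.

### 3.4 Special case: causal diagrams

Let $O=(T,Z_1,\dots,Z_m)$ be finite-valued, with each variable taking at least two values. Given $X$, suppose $O$ follows a directed acyclic graph in which $T\sim\text{Bernoulli}(p)$ is a root with known $p$. Let $\eta_j$ be the conditional probability table of $Z_j$ given its parents. Let $H_j$ consist of all tables whose entries are at least a small constant.

Both $p_\eta$ and any interventional mean are affine in each table separately. Call a set $A$ *slow* if no two distinct indices in $A\cup\{0\}$ form a fast pair. The slow sets are the subsets of $L$ and of the sets $L_k\cup\{k\}$, $k\in J$. Hence (2) becomes
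$$
b_\phi(\eta^{A\leftarrow\zeta})=0\qquad\text{for every slow }A\text{ and every }\zeta\in H. \tag{5}
$$
The optimal estimator is therefore the best *multiply robust* one. It must remain unbiased when all the tables in any one slow set are arbitrarily wrong.

For the effect of $T$ on a metric $Y=y(O)$, let $\phi_{\rm HT}=TY/p-(1-T)Y/(1-p)$. A *score* $g_j$ is a function of $Z_j$ and its parents that has conditional mean zero given the parents. Likelihood ratios have the form $\prod_j(1+g_j)$, so (5) gives
$$
\phi_\eta=\text{the projection of }\phi_{\rm HT}\text{ in }L^2(p_\eta)\text{ onto }\operatorname{span}\Big\{\prod_{j\in A}g_j:\ A\text{ slow}\Big\}. \tag{6}
$$
Classical theory uses only the constants and single scores in this projection.

**Corollary 1 (Slow learners).** *Let $W$ collect the variables $Z_j$ that are not descendants of $T$. If all $a_j<1/4$, then for every diagram*
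$$
\Phi=\{\phi_{\rm HT}+(T-p)\,h(X,W):\ h\text{ square integrable}\}.
$$
*If the exponents are also positive, then with $\mu_t=\mathbb E[Y\mid X,W,T=t]$,*
$$
V=\operatorname{Var}(\mu_1-\mu_0)+\frac{\mathbb E\operatorname{Var}(Y\mid X,W,T=1)}{p}+\frac{\mathbb E\operatorname{Var}(Y\mid X,W,T=0)}{1-p}.
$$

This is the variance of the estimator of Jin and Ba with covariates $(X,W)$. With slow learners, knowing that some variables are stable is the only information in a diagram that reduces variance.

## 4 Variance reduction for ratio metrics

Now let $\vartheta$ and $\theta$ be vectors, and let the target be $\Psi(\theta)$. The two ratio estimands of Jin and Ba have the forms $\theta_1/\theta_2-\theta_3/\theta_4$ and $\theta_1/\theta_2$. We assume that $\Psi$ is Lipschitz, and continuously differentiable near $\theta(P)$. For ratios with nonzero denominators, this is arranged by clipping outside a neighborhood of $\theta(P)$. We run Algorithm 1 on each coordinate and report $\Psi(\hat\theta)$.

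**Theorem 3 (Ratio metrics).** *Suppose the conditions of Theorem 1 hold for every coordinate. Let $\phi^*$ be the vector of optimal functions, and set $V_\Psi=\operatorname{Var}_P[\nabla\Psi(\theta(P))^\top\phi^*]$. Then*
$$
\sqrt n\big(\Psi(\hat\theta)-\Psi(\theta(Q_n))\big)\xrightarrow{d}N(0,V_\Psi),
$$
*and the delta-method variance estimator is consistent. The minimax mean squared error for $\Psi(\theta)$ over $\mathcal N_n$ is $(V_\Psi+o(1))/n$. The lower bound on interval length in Theorem 2(i) holds with $V_\Psi$.*

Under the SDA the denominator is a function of $W$. With slow learners, Corollary 1 and Theorem 3 then say to pool the denominator across arms and to adjust the numerator for $(X,W)$. The SDA estimator of Jin and Ba with these covariates thus remains optimal whatever else the diagram asserts.

## 5 Finite samples and slower rates

The next result needs neither Assumption 2 nor Assumption 3. For $\mathcal K=\mathcal K(\epsilon,\gamma)$ define
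$$
\omega(\delta)=\sup\big\{\theta(\Gamma)-\theta(\Gamma'):\ \Gamma,\Gamma'\in\mathcal K,\ \|p_\Gamma-p_{\Gamma'}\|_{L^2(\lambda)}\le\delta\big\}.
$$

**Theorem 4 (Finite-sample minimax risk).** *Suppose Assumption 1 holds, with differentiability weakened to measurability and boundedness. Let all $\epsilon_j>0$, $\gamma\le1/2$ and $\delta_n=\sqrt{8/(cn)}$. For every $n$, the minimax root mean squared error over $\mathcal N(\epsilon,\gamma)$ lies between $c\,\omega(\delta_n)/24$ and $\omega(\delta_n)/2$. The upper bound is achieved by the sample mean of a fixed function of $(X,O)$.*

Higher-order corrections thus cannot improve the worst-case error of the best sample mean by more than a constant factor, even for nonsmooth targets. In polynomial models, robust functions also determine the rate.

**Theorem 5 (Minimax rates).** *Suppose Assumption 1 holds, $O$ is finite-valued, $H$ is finite-dimensional, and $p_\eta$ is polynomial in $\eta$. Let $0\le\kappa<1/2$.*

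*(i) If, with positive probability, no $\kappa$-robust function exists at $\eta^0(X)$, then $\liminf_n n^{\kappa}\sqrt{R_n}>0$.*

*(ii) If some bounded measurable $\phi(x,\cdot)$ is $\kappa$-robust at $\eta^0(x)$ for almost every $x$, then*
$$
\sqrt{R_n}=O\Big(n^{-1/2}+\sum_{a_j+a_k>\kappa}n^{-a_j-a_k}\Big).
$$

Let $\kappa^*$ be the smallest level at which (i) applies, if there is one. It is one of the sums $a_j+a_k$. If the robust functions below that level can be chosen bounded in $x$, the minimax rate is exactly $n^{-\kappa^*}$.

## 6 Examples

In this section all variables in $O$ are coded $\pm1$, and $T$ is a fair coin. The effect of $T$ on the conversion rate $\Pr(Y=1)$ is then $\mathbb E[TY]$. We use $TY$ as the unbiased function in place of $\phi_{\rm HT}$.

### 6.1 A funnel with five efficiency bounds

Given $X$, let $T=Z_0\to Z_1\to Z_2\to Z_3=Y$. Suppose the fitted tables are $\mathbb E[Z_j\mid Z_{j-1}]=Z_{j-1}/\sqrt2$ for all $x$. The true tables may vary with $x$ within the error bounds.

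Under $P$, the variables $e_j=\sqrt2\,Z_{j-1}Z_j-1$ are standardized and independent of each other and of $T$. Also
$$
TY=8^{-1/2}(1+e_1)(1+e_2)(1+e_3).
$$
The scores of node $j$ are spanned by $e_j$ and $Z_{j-1}e_j$. A product of these is either a function of $(e_1,e_2,e_3)$ or $T$ times such a function. The second kind is orthogonal to the first and does not affect (6).

Take exponents in $(0,1/2)$, so that the span in (6) contains $1,e_1,e_2,e_3$. Using $Z_{j-1}Z_je_j=(1-e_j)/\sqrt2$, each slow pair adds the following:

- $\{1,2\}$ adds $e_1e_2$;
- $\{2,3\}$ adds $e_2e_3$;
- $\{1,3\}$ adds $e_1e_3$ and $(1-e_1)e_2e_3$.

The last function is orthogonal to $TY$, but together with $e_2e_3$ it generates $e_1e_2e_3$. Therefore
$$
8V=3+\#\{\text{slow pairs}\}+\mathbf 1\big\{\{1,3\}\text{ and }\{2,3\}\text{ are both slow}\big\}.
$$

| $(a_1,a_2,a_3)$ | Slow pairs | $V$ |
|---|---|---|
| $(0.3,0.3,0.3)$ | none | $3/8$ (classical bound) |
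| $(0.2,0.2,0.4)$ | $\{1,2\}$ | $4/8$ |
| $(0.3,0.1,0.3)$ | $\{1,2\},\{2,3\}$ | $5/8$ |
| $(0.3,0.3,0.1)$ | $\{1,3\},\{2,3\}$ | $6/8$ |
| $(0.2,0.2,0.2)$ | all | $7/8$ (difference in means) |

### 6.2 The efficient influence function can give the wrong rate

Keep the same funnel and take $(a_1,a_2,a_3)=(0.3,0.3,0.1)$. Consider the effect on conversion of $Z_1$, which is not randomized. Writing $\mathbb E[Z_j\mid Z_{j-1}]=\alpha_j+\rho_jZ_{j-1}$, this effect is $\vartheta=\rho_2\rho_3$.

The one-step estimator based on the efficient influence function averages $(Z_1Z_2+Z_2Z_3)/\sqrt2-1/2$. When all $\alpha_j=0$, its bias is $-(\rho_2-2^{-1/2})(\rho_3-2^{-1/2})$. This is of order $n^{-0.4}$ for some laws in $\mathcal N_n$.

Now let
$$
h=2\sqrt2\,T-Z_1+(\sqrt2-2TZ_1)Z_2,\qquad \phi=hY .
$$
If the table of $Z_2$ is correct, then $\mathbb E[h\mid T,Z_1]=\sqrt2\,T$ and $\mathbb E[hZ_2\mid T,Z_1]=2^{-1/2}$. If the table of $Z_1$ is correct, then $\mathbb E[h\mid Z_1,Z_2]=Z_1$ and $\mathbb EZ_1=0$.

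In both cases $\mathbb Eh=0$ and $\mathbb E[hZ_2]=\rho_2$, so $\mathbb E\phi=\rho_2\rho_3$. No slow set contains both $1$ and $2$, so $\phi$ is robust by (5). Its sample mean has error $O(n^{-1/2})$ uniformly over $\mathcal N_n$.

### 6.3 An inconsistent learner

Let $O=(T,Y)$, with a single nuisance component consisting of the two conditional means. Suppose the learner predicts $\mu(X)$ in both arms. Suppose also that its mean squared error, averaged over the arms, is at most a constant $\epsilon^2$.

By Corollary 1 the robust functions are $T(Y-h(X))$. With norms taken in $L^2(P_X)$, their variance on $\mathcal K_\infty$ is at most
$$
1-2\langle h,\mu\rangle+2\epsilon\|h\|+\|h\|^2 .
$$
At $h^*=(1-\epsilon/\|\mu\|)_+\,\mu$ this equals $1-\|h^*\|^2$. The law with conditional mean $h^*$ in both arms lies in $\mathcal K_\infty$, and under it no $h$ does better. Hence
$$
V=1-(\|\mu\|-\epsilon)_+^2 .
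$$
The minimax procedure shrinks the prediction before adjusting for it.

## 7 Conclusions

When learners are known only through their accuracy, the efficiency bound is the least variance of a robust estimating function. This gives a minimax answer to the question of Jin and Ba about learners of limited capacity. It also shows how much accuracy is needed before a structural assumption reduces variance.

Three questions remain open. At critical rates, or when $V$ is finite but Assumption 3 fails, we determine the risk only up to the constant in Theorem 4. Assumption 1 requires bounded densities, which it would be useful to relax. Finally, our models let every nuisance component vary with the covariates. Models with an unknown parameter shared across covariate values, such as the partially linear model, need a separate argument.

## A Proofs for count metrics

Throughout, $C$ denotes a constant that does not depend on $n$. Lemmas 1 and 2 are proved in Appendix D, together with a stability result, Lemma 3.

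### A.1 Proof of Theorem 1

Fix a fold and put $u(x)=\sum_{j\ge1}n^{2a_j}d_j(\hat\eta(x),\eta^0(x))^2$. The triangle inequality and $Q_n\in\mathcal N_n$ give $\int u\,dP_X=O_P(1)$. For large $n$, the point $\eta^0(x)$ is feasible in Step 4. Hence, for every $x$,
$$
v(\tilde\eta)+\frac1{\log n}\sum_{j\ge1} n^{2a_j}d_j(\tilde\eta,\hat\eta)^2\le v(\eta^0)+\frac{u}{\log n}+\frac1n. \tag{7}
$$
Write $\hat\phi(x,o)=\phi_{\tilde\eta(x)}(o)$.

*Bias.* By (7) and Assumption 3, $\int d_j(\tilde\eta,\eta_n)^2dQ_{n,X}=O_P(n^{-2a_j}\log n)$. The same holds with $\eta^0$ in place of $\eta_n$. Also $\|\phi_\eta\|^2_{L^2(\nu)}\le(v(\eta)+\vartheta(\eta)^2)/c$, which is $O(\log n)$ at $\tilde\eta$. Lemma 1 and the Cauchy–Schwarz inequality give, conditionally on the training folds,
$$
\big|\mathbb E_{Q_n}\hat\phi-\theta(Q_n)\big|=O_P\Big((\log n)^{3/2}\sum_{(j,k)\ \rm fast}n^{-a_j-a_k}\Big)=o_P(n^{-1/2}).
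$$
In the same way, $\mathbb E_{Q_n}\phi^*-\theta(Q_n)=o(n^{-1/2})$.

*Convergence of $\hat\phi$.* Place all training samples on one probability space, together with an independent $X\sim P_X$. By the bounds above, $\tilde\eta(X)\to\eta^0(X)$ and $\{v(\tilde\eta(X))-v(\eta^0(X))\}_+\to0$ in probability. Applying Lemma 3 along almost surely convergent subsequences gives
$$
G_n(X):=\|\phi_{\tilde\eta(X)}-\phi_{\eta^0(X)}\|^2_{L^2(\nu)}\xrightarrow{P}0 .
$$
By (7), $G_n\le C+Cu/\log n$, and so $G_n\le\min(G_n,C)+Cu/\log n$. Integrating over $x$ gives $\|\hat\phi-\phi^*\|_{L^2(\lambda)}=o_P(1)$.

*Conclusion.* Given the training folds, the fold average of $\hat\phi-\phi^*$ has mean $o_P(n^{-1/2})$ and variance $o_P(1/n)$. Summing over folds,
$$
\hat\theta=\frac1n\sum_{i=1}^n\phi^*(X_i,O_i)+o_P(n^{-1/2}).
$$
The densities $p_{Q_n}$ are uniformly bounded and converge to $p_P$ in $L^2(\lambda)$. Hence $(\phi^*)^2$ is uniformly integrable under $Q_n$, and $\operatorname{Var}_{Q_n}\phi^*\to V$. Lindeberg's theorem gives the normal limit.

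The sample variance of $\phi^*$ tends to $V$ by the weak law of large numbers. The sample mean of $(\hat\phi-\phi^*)^2$ is $o_P(1)$ by the conditional Markov inequality. Thus $\hat\sigma^2\to V$ in probability. ∎

### A.2 Proof of Theorem 2(i)

**Step 1: Directions.** Take a bounded measurable function $g(x)$ and a point $\zeta\in H$. We define two types of elementary pairs $(s,\beta)\in L^2(\lambda)\times\mathbb R$.

*Type $L$.* With $\eta^\zeta(x)=\eta^0(x)^{L\leftarrow\zeta}$, let
$$
s(x,\cdot)=g(x)\,p_{\eta^\zeta(x)},\qquad \beta=\int g\,\vartheta(\eta^\zeta)\,dP_X .
$$

*Type $k\in J$.* With $\eta^\zeta(x)=\eta^0(x)^{L_k\leftarrow\zeta}$ and $\Delta(x)=\zeta_k-\eta^0_k(x)$, let
$$
s(x,\cdot)=g(x)\,D_kp_{\eta^\zeta(x)}[\Delta(x)],\qquad\beta=\int g\,D_k\vartheta(\eta^\zeta)[\Delta]\,dP_X .
$$

Let $\mathcal L$ be the linear space of finite sums of elementary pairs. The equations (2) are continuous in $\zeta$, so it suffices to impose them on a countable dense set. Lemma 1 therefore gives
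$$
\Phi=\{\phi\in L^2(\lambda):\ \langle\phi,s\rangle=\beta\ \text{ for all }(s,\beta)\in\mathcal L\}. \tag{8}
$$
Let $\mathcal L_0\subset\mathcal L$ be the subspace on which $\int s\,d\lambda=0$.

**Step 2: A submodel of mixed laws.** Fix $(s,\beta)\in\mathcal L_0$ with $\beta\ne0$, written as a sum of elementary pairs. Fix $\Gamma\in\mathcal K_\infty$ whose error constraints are strict for the components with $a_j=0$. Put $h_k=n^{1/2-2a_k-\delta}$ for a small $\delta>0$, so that $h_k\to0$.

To the elementary pairs of type $L$ and type $k$ we attach, respectively, the following signed measures for $(x,\eta)$:
$$
P_X(dx)\,g(x)\,\delta_{\eta^\zeta(x)},\qquad P_X(dx)\,g(x)\,\frac{\delta_{\eta^\zeta(x)+h_k\Delta(x)}-\delta_{\eta^\zeta(x)}}{h_k}. \tag{9}
$$
Here $h_k\Delta$ is added to component $k$, and the resulting point lies in $H$ by convexity.

Let $\sigma_n$ be the sum of these measures. Its total mass is $\int s\,d\lambda=0$. Let $\bar\sigma_n$ be the same sum with each $g$ replaced by $\|g\|_\infty$ and each minus sign replaced by a plus sign. Then $\bar\sigma_n\ge|\sigma_n|$, and the $x$-marginal of $\bar\sigma_n$ is $m_nP_X$ for a number $m_n$.

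Fix $\bar t>0$. For $|t|\le\bar t$ define
$$
\Gamma_{n,t}=\Big(1-\frac{\bar t\,m_n}{\sqrt n}\Big)\Gamma+\frac{\bar t\,\bar\sigma_n+t\,\sigma_n}{\sqrt n}. \tag{10}
$$
We check that $\Gamma_{n,t}\in\mathcal K_n$ for large $n$. By Assumption 2, all the inequalities defining $L$, $J$ and $L_k$ are strict.

- A term of type $L$ carries mass $O(n^{-1/2})$ and changes only the components in $L$. For $j\in L$ this mass is $o(n^{-2a_j})$.
- A term of type $k$ carries mass $O(n^{-1/2}/h_k)=O(n^{-2(1/2-a_k)+\delta})$. For small $\delta$, this is $o(n^{-2a_j})$ for every $j\in L_k\cup\{0\}$.
- Outside $L_k$, a term of type $k$ changes only component $k$, by $O(h_k)$. Its contribution to $\mathbb E\,d_k^2$ is $O(n^{-1/2}h_k)=O(n^{-2a_k-\delta})$.

In particular $m_n/\sqrt n\to0$, so (10) is a probability measure. Since $H$ is bounded, all the error constraints hold for large $n$. Terms of type $k$ contribute nothing to the $x$-marginal of $\sigma_n$, so the covariate density is $1+O(n^{-1/2})$. Thus $\Gamma_{n,t}\in\mathcal K_n$.

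The observed density and the estimand are affine in $t$:
$$
p_{n,t}=p_{n,0}+\frac{t\,s_n}{\sqrt n},\qquad\theta_{n,t}=\theta_{n,0}+\frac{t\,\beta_n}{\sqrt n}.
$$
By Assumption 1 the difference quotients converge, so $s_n\to s$ in $L^2(\lambda)$ and $\beta_n\to\beta$. Since $m_n/\sqrt n\to0$, we also have $p_{n,t}\to p_\Gamma$ and $s_n/\sqrt n\to0$ uniformly. The Fisher information for $t$ in $n$ observations therefore satisfies, uniformly in $t$,
$$
I_n(t)=\int\frac{s_n^2}{p_{n,t}}\,d\lambda\ \longrightarrow\ I:=\int\frac{s^2}{p_\Gamma}\,d\lambda .
$$

**Step 3: Bounds in the submodel.** We use the van Trees inequality (Gill and Levit, 1995) with the prior density $\bar t^{-1}\cos^2(\pi t/2\bar t)$. It states that the Bayes risk for a smooth target $\psi(t)$ is at least $(\mathbb E\psi')^2/(\mathbb EI_n+\pi^2/\bar t^2)$. With Lemma 2, this gives $\liminf nR_n\ge\beta^2/(I+\pi^2/\bar t^2)$. Letting $\bar t\to\infty$,
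$$
\liminf_n nR_n\ge\beta^2/I. \tag{11}
$$

Next suppose that $\hat\theta_n\pm\chi/\sqrt n$ is uniformly valid on $\mathcal N_n$. By Lemma 2, for any $\chi'>\chi$ the interval with half-length $\chi'/\sqrt n$ is uniformly valid on $\mathcal K_n$.

Choose $w>2\chi'/|\beta|$, let $t_i=iw$ for $i=0,\dots,N$, and take $\bar t=Nw$. For large $n$ the events $\{|\hat\theta_n-\theta_{n,t_i}|\le\chi'/\sqrt n\}$ are disjoint. The sum of their probabilities, each under its own $t_i$, is therefore at most $\mathbb E_0\max_i\Lambda_{n,t_i}$. Here $\Lambda_{n,t}$ is the likelihood ratio of the sample against $t=0$.

Taylor expansion and Lindeberg's theorem show that the $\log\Lambda_{n,t_i}$ converge jointly to $t_i\sqrt I\,G-t_i^2I/2$, with $G\sim N(0,1)$. The second moments $\mathbb E_0\Lambda_{n,t}^2=(1+t^2I_n(0)/n)^n$ are bounded. Hence
$$
(N+1)(1-\alpha)\le\mathbb E\max_ie^{t_i\sqrt IG-t_i^2I/2}=1+N\Pr\big(|G|\le w\sqrt I/2\big).
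$$
Let $N\to\infty$, then $w\downarrow2\chi'/|\beta|$, and then $\chi'\downarrow\chi$. We obtain
$$
\chi\ge z_{1-\alpha/2}\,|\beta|/\sqrt I. \tag{12}
$$

**Step 4: Duality.** Let $B(\Gamma)$ be the supremum of $\beta^2/I$ over $\mathcal L_0$, with $0/0=0$. Suppose it is finite. Then $s\mapsto\beta$ is a well-defined bounded linear functional for the norm $(\int s^2/p_\Gamma\,d\lambda)^{1/2}$. By the Riesz theorem there is $\psi$ with $\mathbb E_\Gamma\psi^2=B(\Gamma)$ and $\langle\psi,s\rangle=\beta$ on $\mathcal L_0$.

On $\mathcal L$, the linear form $\beta-\langle\psi,s\rangle$ vanishes whenever $\int s\,d\lambda=0$. It therefore equals $c'\int s\,d\lambda$ for a constant $c'$. By (8), $\psi+c'\in\Phi$. So in all cases
$$
B(\Gamma)\ge\inf_{\phi\in\Phi}\operatorname{Var}_\Gamma\phi .
$$
If $\Phi$ is empty, then $B(P)=\infty$, and (11) and (12) finish the proof.

Otherwise we exchange the infimum and supremum in (4). We use the theorem of Fan (1953). It permits the exchange for a function that is concave in one argument, and convex and lower semicontinuous in the other on a compact convex set.

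The variance is concave in $\Gamma$, and convex and norm-continuous in $\phi$. On $\Phi$ we have $\mathbb E_P\phi=\theta(P)$ and $\operatorname{Var}_\Gamma\phi\ge c\operatorname{Var}_\lambda\phi$. Hence $\|\phi\|^2_{L^2(\lambda)}\le C(1+\operatorname{Var}_\Gamma\phi)$, uniformly in $\Gamma$. All infima may thus be restricted to the intersection of $\Phi$ with a fixed closed ball, which is weakly compact. It follows that
$$
\sup_{\Gamma\in\mathcal K_\infty}\inf_{\phi\in\Phi}\operatorname{Var}_\Gamma\phi=V .
$$
Replacing $\Gamma$ by $(1-r)\Gamma+rP$ makes its constraints strict and keeps at least a fraction $1-r$ of every variance. The supremum can therefore be taken over the laws allowed in Step 2. Now (11) and (12) give the result. ∎

### A.3 Proof of Theorem 2(ii)

Take $\phi\in\Phi$. On the set of $x$ where $\|\phi(x,\cdot)\|_{L^2(\nu)}>M$, replace $\phi$ by $\phi^*$. The new function lies in $\Phi$, has uniformly bounded section norms, and tends to $\phi$ in $L^2(\lambda)$ as $M\to\infty$. The supremum in (4) is continuous in $\phi$. So it suffices to consider $\phi$ with uniformly bounded section norms.

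For such $\phi$, Lemma 1 and the Cauchy–Schwarz inequality give
$$
\sup_{Q\in\mathcal N_n}|\mathbb E_Q\phi-\theta(Q)|\le C\sum_{(j,k)\ \rm fast}n^{-a_j-a_k}=o(n^{-1/2}). \tag{13}
$$

Given $Q=(Q_X,\eta)\in\mathcal N_n$, let $\eta'$ agree with $\eta$ in the components with $a_j=0$, and with $\eta^0$ in the others. With $\gamma=1/\log n$, the mixed law $\Gamma=(1-\gamma)(P_X,\eta')+\gamma P$ belongs to $\mathcal K_\infty$. Moreover, $\|p_Q-p_\Gamma\|_{L^2(\lambda)}\to0$ uniformly in $Q$. Since the densities are uniformly bounded,
$$
\limsup_n\sup_{Q\in\mathcal N_n}\operatorname{Var}_Q\phi\le\sup_{\Gamma\in\mathcal K_\infty}\operatorname{Var}_\Gamma\phi .
$$
Use the sample mean of $\phi$ as the estimator, and take the infimum over $\phi$. This gives $\limsup nR_n\le V$. The statement about intervals follows from (13) and Lindeberg's theorem, applied along arbitrary sequences $Q_n\in\mathcal N_n$. ∎

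### A.4 Proof of Corollary 1

Here $L=\{1,\dots,m\}$. So at a fixed $x$, the function $\phi$ is robust exactly when $\psi=\phi-\phi_{\rm HT}$ has mean zero for all $\eta\in H$. This is a polynomial identity on a set with nonempty relative interior. It therefore holds for all tables, including deterministic ones.

List the descendants of $T$ in topological order, and write $O=(T,W,D)$. Suppose that two values $d,d'$ of $D$ differ exactly on an initial segment of this list, possibly empty. Each node of the segment has a parent that is either $T$ or an earlier node of the segment. Hence there are deterministic tables that produce $(w,d)$ under $T=1$ and $(w,d')$ under $T=0$. This gives
$$
p\,\psi(1,w,d)+(1-p)\,\psi(0,w,d')=0 .
$$
Taking $d=d'$ shows that $\psi=(T-p)h(W,D)$ for some $h$. The identity then reads $h(w,d)=h(w,d')$.

To change only the $i$th coordinate of $d$, change the first $i$ coordinates and then change the first $i-1$ back. So $h$ does not depend on $d$. Conversely, every function $(T-p)h(W)$ has mean zero, because $T$ is independent of $W$ given $X$.

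Finally, least squares shows that the variance under $P$ is minimized by $h=-\mu_1/p-\mu_0/(1-p)$. This gives the stated value. ∎

## B Proof of Theorem 3

The equations (2) have the form $\mathbb E_\eta[\phi f]=y_f$, where the functions $f$ do not depend on $\vartheta$ and $y_f$ is linear in $\vartheta$. The solution of least norm is the unique solution in the closed span of the $f$. So $\phi_\eta$ is linear in $\vartheta$, and $V_\Psi$ is the bound (3) for the scalar function $\nabla\Psi(\theta(P))^\top\vartheta$.

The expansions in Appendix A.1 hold jointly for all coordinates. The delta method gives the limit law and the consistency of the variance estimator.

For the upper bound on the risk, let $\bar\phi^*$ be the sample mean of $\phi^*$. Along any $Q_n\in\mathcal N_n$, the vector $\sqrt n(\bar\phi^*-\theta(Q_n))$ converges in law together with its second moments. It is thus uniformly square integrable. Since $\Psi$ is Lipschitz, $n$ times the risk of $\Psi(\bar\phi^*)$ tends to $V_\Psi$.

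For the lower bounds, use (10) with $\Gamma=P$ and the scalar function above. Then $\theta_{n,t}\to\theta(P)$ and $\sqrt n\,\frac{d}{dt}\Psi(\theta_{n,t})\to\beta$, uniformly in $|t|\le\bar t$. Steps 3 and 4 of Appendix A.2 apply with $\Psi(\theta_{n,t})$ as the target. ∎

## C Proofs for finite samples and slower rates

### C.1 Proof of Theorem 4

For $\Gamma\in\mathcal K$ we have $c/2\le p_\Gamma\le2/c$. The set
$$
\mathcal C=\{(p_\Gamma-p_{\Gamma'},\ \theta(\Gamma)-\theta(\Gamma')):\ \Gamma,\Gamma'\in\mathcal K\}
$$
is convex and contains the origin. It is disjoint from the open convex set $\mathcal U=\{(u,t):\|u\|<\delta_n,\ t>\omega(\delta_n)\}$.

By the Hahn–Banach theorem, some continuous linear form is at most $r$ on $\mathcal C$ and greater than $r$ on $\mathcal U$. Comparing the origin with the points $(0,t)\in\mathcal U$ shows that the coefficient of $t$ is positive. Normalize the form as $t-\langle\psi,u\rangle$. Then $r\le\omega(\delta_n)-\delta_n\|\psi\|$.

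The values of $\theta(\Gamma)-\mathbb E_\Gamma\psi$ lie in an interval of length $r$. After adding a constant, the sample mean of $\psi$ has absolute bias at most $r/2$. Its standard deviation is at most $\sqrt{2/(cn)}\,\|\psi\|=\delta_n\|\psi\|/2$. Its root mean squared error is therefore at most $\omega(\delta_n)/2$.

For the lower bound, let $\delta'=c\,\delta_n/8$. Convexity of $\mathcal C$ gives $\omega(\delta')\ge c\,\omega(\delta_n)/8$. If $\|p_\Gamma-p_{\Gamma'}\|\le\delta'$, the chi-squared divergence is at most $1/(4n)$. By Pinsker's inequality, the two $n$-sample laws are then within $1/2$ in total variation.

For any estimator, the larger of the two mean squared errors is thus at least $(\theta(\Gamma)-\theta(\Gamma'))^2/8$. Lemma 2 and the inequality $8\sqrt8<24$ complete the proof. ∎

### C.2 Proof of Theorem 5

Part (ii) is the bias bound in (13) at level $\kappa$, together with a variance of order $1/n$.

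For part (i), impose (2) at level $\kappa$ for a countable dense set of $\zeta$. At each $x$ this is a linear system in finitely many unknowns. If it is inconsistent, so is some finite subsystem. By countability, one fixed finite subsystem $A(x)\phi=y(x)$ is inconsistent with positive probability.

Let $g(x)$ be the projection of $y(x)$ onto the orthogonal complement of the range of $A(x)$. This vector is bounded and measurable, with $g^\top A=0$ and $g^\top y=|g|^2$. Use its coordinates as the weights in Step 1 of Appendix A.2. We obtain a sum of elementary pairs with $s=0$ and $\beta>0$.

Let $q\ge1$ bound the degree of $p_\eta$. Choose weights $w_0,\dots,w_q$ such that $f'(0)=\sum_iw_if(i/q)$ for every polynomial $f$ of degree at most $q$. In (9), replace the difference quotient by
$$
h_k^{-1}\sum_{i=0}^qw_i\,\delta_{\eta^\zeta(x)+(i/q)h_k\Delta(x)},\qquad h_k=n^{\kappa-2a_k}\to0 .
$$
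Define $\bar\sigma_n$ using $|w_i|$. Then $s_n=0$ exactly and $\beta_n\to\beta$. In (10), take $\Gamma=P$ and replace $\sqrt n$ by $n^\kappa$.

Terms of type $L$ now carry mass $O(\bar t\,n^{-\kappa})$. Terms of type $k$ carry mass $O(\bar t\,n^{-2(\kappa-a_k)})$ and contribute $O(\bar t\,n^{-2a_k})$ to $\mathbb E\,d_k^2$. The covariate law is $P_X$, because $s_n=0$. By the definitions of $L$, $J$ and $L_k$, we have $\Gamma_{n,t}\in\mathcal K_n$ when $\bar t$ is a small enough constant.

The laws $\Gamma_{n,\bar t}$ and $\Gamma_{n,-\bar t}$ give the same distribution of the data. Their estimands differ by $2\bar t\beta_nn^{-\kappa}$. Lemma 2 then gives $\sqrt{R_n}\ge\bar t\beta_nn^{-\kappa}$ for large $n$. ∎

## D Technical lemmas

**Proof of Lemma 1.** Suppose (1) holds. No pair within $L\cup\{0\}$ is fast. So the right side of (1) vanishes at $\eta^{L\leftarrow\zeta}$, which gives the first equation in (2).

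For $k\in J$, the only fast pair within $L_k\cup\{0,k\}$ is $(k,k)$. Add $u(\zeta_k-\eta_k)$ to component $k$ of $\eta^{L_k\leftarrow\zeta}$. The resulting bias is $O(u^2)$ as $u\downarrow0$, which gives the second equation.

Conversely, suppose (2) holds, and fix $\zeta\in H$. Write $d_j=d_j(\zeta,\eta)$ and $C=C_0(1+\|\phi\|)$. The derivative of $b_\phi$ is bounded by $C$ and is $C$-Lipschitz. Expanding around $\eta^{L\leftarrow\zeta}$, where $b_\phi$ vanishes, gives
$$
|b_\phi(\zeta)|\le\sum_{k\notin L}\big|D_kb_\phi(\eta^{L\leftarrow\zeta})[\zeta_k-\eta_k]\big|+C\sum_{k\notin L}d_k^2 ,
$$
with sums over $k\ge1$. For these $k$, the pair $(k,k)$ is fast.

If also $k\notin J$, the $k$th derivative term is at most $Cd_0d_k$, and $(0,k)$ is fast. If $k\in J$, subtracting the second equation in (2) bounds that term by $Cd_k\sum_{j\in L\setminus L_k}d_j$. All these pairs $(j,k)$ are fast. ∎

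**Proof of Lemma 2.** Take $\Gamma\in\mathcal K(\epsilon,\gamma)$. After mixing it with an arbitrarily small multiple of $P$, we may assume that its error constraints are strict. Represent it as $\eta=f(X,U)$, where $U$ is uniform on $[0,1]$ and independent of $X$.

Since $\Gamma_X$ is nonatomic, we can split the covariate space into $N$ cells of equal probability. Draw independent uniform variables $U_1,\dots,U_N$, and set $\eta(x)=f(x,U_l)$ on cell $l$. This defines a random law $Q=(\Gamma_X,\eta(\cdot))$.

If the $n$ covariates fall in distinct cells, their nuisance values are drawn independently, exactly as under $\Gamma$. The average of $Q^{\otimes n}$ is therefore within $n^2/N$, in total variation, of the sample law under $\Gamma$.

For any bounded function $F$, the integral $\int F(x,\eta(x))\,d\Gamma_X$ has mean $\mathbb E_\Gamma F$ and variance at most $\|F\|_\infty^2/N$. Apply this to $\vartheta$ and to each $d_j^2$. With probability tending to one as $N\to\infty$, we have $Q\in\mathcal N(\epsilon,\gamma)$ and $|\theta(Q)-\theta(\Gamma)|\le N^{-1/4}$.

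Conditioning on this event gives priors on $\mathcal N(\epsilon,\gamma)$ under which the sample law and the estimand converge to those of $\Gamma$. The coverage statement follows. The risk statement follows as well, because estimators can be clipped to a bounded interval containing the range of $\vartheta$, and because $\mathcal N\subseteq\mathcal K$. ∎

**Lemma 3.** *Under Assumption 1, $v$ is lower semicontinuous. If $\eta^i\to\eta$ and $\limsup_iv(\eta^i)\le v(\eta)<\infty$, then $\phi_{\eta^i}\to\phi_\eta$ in $L^2(\nu)$.*

**Proof.** Write $p_i=p_{\eta^i}$ and $\phi_i=\phi_{\eta^i}$. Along a subsequence where $v(\eta^i)$ is bounded, the $\phi_i$ are bounded in $L^2(\nu)$. Pass to a further subsequence converging weakly to some $\phi$.

By Lemma 1, the $\phi_i$ satisfy (1) with a common constant. Passing to the limit shows that $\phi$ is robust at $\eta$.

The densities are bounded and $p_i\to p_\eta$ in $L^2(\nu)$, so $\sqrt{p_i}\,\phi_i\to\sqrt{p_\eta}\,\phi$ weakly. The means $\vartheta(\eta^i)$ converge to $\vartheta(\eta)$. Hence, along the subsequence,
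$$
v(\eta)\le\operatorname{Var}_\eta\phi\le\liminf_iv(\eta^i).
$$
This proves lower semicontinuity.

If also $\limsup_iv(\eta^i)\le v(\eta)$, these inequalities are equalities. Then $\phi=\phi_\eta$ by uniqueness, and the norms of $\sqrt{p_i}\,\phi_i$ converge. The convergence is therefore strong. Since $p_i\ge c$, it follows that $\phi_i\to\phi_\eta$. Every subsequence has a further subsequence with this limit, which proves the claim. ∎

Lemma 3 shows that $\phi_\eta$ is a continuous function of $(\eta,v(\eta))$ on the graph of $v$. Hence $\phi^*$ has a jointly measurable version. The objective in Step 4 of Algorithm 1 is also continuous on this graph, which is separable. A measurable choice of $\tilde\eta$ is obtained by taking the first feasible $1/n$-minimizer in a fixed countable dense subset of the graph.
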